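# VARIATIONAL ASYMPTOTIC DEVELOPMENTS: FINITE $p$-VARIATION CHARACTERIZES THE MARGINAL VALUES OF LIPSCHITZ CONVEX-CONCAVE PROBLEMS ON FINITE DIMENSIONAL COMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the functions which occur as the saddle value $v(t)$ of a regularization $f+tg_1+\dots+t^dg_d$, $0\le t\le1$. The data are continuous and convex-concave on a product $X\times Y$ of compact convex sets, $X\subset\mathbb R^n$, and the $g_i$ are Lipschitz in $x$, uniformly in $y$. As $n$ varies, these values are exactly the primitives of the functions having finite $p$-variation for some $p<\infty$. In dimension $n$ one can take $p=C\sqrt n\log^{3/2}(n+1)$, so the first order development of $v$ has remainder $O(|h|^{1+1/p})$ almost everywhere. Conversely, for $p\ge2$ every such primitive is the value of a biaffine problem of dimension at most $Cp^3\log^3p$. In particular a second order development may exist nowhere, and no remainder $O(|h|^{1+\alpha})$, $\alpha>0$, is valid in all dimensions. The same class describes the optimal values of continuous convex programs on compact convex sets, with finitely many constraints, affine dependence on the parameter and Slater's condition.

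2020 *Mathematics Subject Classification:* 49K40, 49K35, 90C31, 26A45, 15A60.

*Key words:* variational asymptotic developments, saddle functions, marginal values, parametric convex programming, $p$-variation, low rank matrices, lacunary series.

**1. Introduction.** An unstable optimization problem is usually approached through a family of perturbed problems depending on a parameter [8, 22]. One then needs to know how the optimal value reacts to this parameter. For a minimization problem on a compact set, with continuous data, the answer is simple. The function $v(t)=\min(f+tg)$ is concave, and its right derivative is the minimum of $g$ over the solution set (see for instance [4, 15]). The derivative is monotone, so $v$ has a second order development at almost every $t$.

For a convex-concave problem
$$v(t)=\min_{x\in X}\max_{y\in Y}\big(f(x,y)+tg(x,y)\big)$$
the first order theory is similar. The right derivative of $v$, called the marginal value, is the saddle value of $g$ over the set of saddle points. This goes back to Mills [18] for matrix games, and a general envelope theorem is given in [17]. Mentagui [15, Theorem 10.2] established the first order development for a large class of regularizations and applied it to $f+tg_1+\dots+t^dg_d$ [15, Proposition 10.5]. The remainders obtained there are $o(t)$, and [15, Remark 3.4] points out that the natural continuation to higher orders can fail.

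Concavity of $v$ is now lost, and the finer results known to us need something in its place. Second order sensitivity analysis assumes smoothness and second order conditions [6]. The differentiability theorem for monotone operators [16] applies to almost every linear perturbation of the data, and gives no information along a prescribed curve of problems. It is therefore natural to ask what regularity convexity-concavity alone imposes on the marginal value.

We answer this question for continuous convex-concave data on compact convex sets, when $X\subset\mathbb R^n$ and the regularizing functions are uniformly Lipschitz in $x$. Monotonicity is replaced by finite $p$-variation with
$$p=C\sqrt n\,\log^{3/2}(n+1),$$
and the bound on the variation involves neither $f$ nor the dimension of $Y$ (Theorem 5.1). If the dimension is left free, there is no other restriction. Every primitive of a function of finite $p$-variation, $p\ge2$, is the value of a biaffine problem of dimension at most $Cp^3\log^3p$ (Theorem 6.1). This gives a complete description of these saddle values (Theorem 7.1), and of the optimal values of the corresponding convex programs (Theorem 8.1). The best exponent in dimension $n$ lies between $n^{1/3}$ and $n^{1/2}$, up to logarithms. We do not determine its exact growth.

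The proofs borrow ideas from other subjects. The upper bound reduces to a theorem on low rank matrices with a triangular sign pattern. It uses Hilbert's inequality as in the study of the triangular projection [12], and it follows the scheme of Nisan and Wigderson [19] and Lovett [13], where a large rectangle is found and the rank is then split. The converse rests on a rough curve whose renormalized area has a constant sign. Such areas come from rough path theory [14] and from vertical curves in the Heisenberg group [2]. The random choice of frequencies is modelled on Bourgain's construction of small sine sums [7].

The plan is the following. Section 2 fixes the setting and recalls some classical inequalities. In Section 3 we describe saddle values by kernels of finite rank. Section 4 contains the theorem on matrices, which is applied in Section 5 to marginal values. In Section 6 we construct problems with a prescribed value. Section 7 gives the characterization, with examples, and Section 8 treats mathematical programming.

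**2. Notations and preliminaries.** The letters $c,C$ denote positive absolute constants which may change from line to line. The Euclidean norm is $|\cdot|$. For $v:[0,1]\to\mathbb R$ and $s\ne t$ we write
$$v[s,t]=\frac{v(t)-v(s)}{t-s}.$$
The $p$-variation of $w:[0,1]\to\mathbb R$, $p\ge1$, is
$$\operatorname{Var}_p(w)=\sup_{t_0<\dots<t_l}\Big(\sum_i|w(t_i)-w(t_{i-1})|^p\Big)^{1/p}.$$
It is nonincreasing in $p$. We denote by $\mathcal V_p$ the set of functions $v(t)=v(0)+\int_0^tw$ with $\operatorname{Var}_p(w)<\infty$.

For such a function, let $\tau(t)$ be the $p$-th power of the $p$-variation of $w$ on $[0,t]$. Then $\tau$ is bounded and nondecreasing, and $|w(t)-w(s)|^p\le|\tau(t)-\tau(s)|$. By integration,
$$|v[s,t]-w(s)|\le|\tau(t)-\tau(s)|^{1/p}.\tag{2.1}$$

**Definition 2.1.** *Let $X\subset\mathbb R^n$, $n\ge1$, be a nonempty compact convex set, and let $Y$ be a nonempty compact convex subset of a Hausdorff topological vector space. A regularization of dimension $n$ is a family*
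$$F_t=f+tg_1+\dots+t^dg_d,\qquad0\le t\le1,$$
*where $f,g_i:X\times Y\to\mathbb R$ are continuous and convex-concave, and $g_i(\cdot,y)$ is $L_i$-Lipschitz for all $y$. We set*
$$M_i=\max|g_i|+L_i\operatorname{diam}X,\qquad M=\sum_ii^2M_i.$$
*The regularization is called biaffine if $d=1$, $X$ is a simplex, $Y\subset\mathbb R^{2n+1}$, and $f,g_1$ are affine in each variable.*

By the minimax theorem [21], every $F_t$ has a saddle point. We fix one, $(x_t,y_t)$, and call $v(t)=F_t(x_t,y_t)$ the *value* of the regularization.

For a real matrix $T$ with singular values $\sigma_l$ and for $\beta>0$, put $\|T\|_\beta=(\sum\sigma_l^\beta)^{1/\beta}$.

**Theorem 2.2** (Horn, Rotfel'd, Weyl; see [5])**.** *Let $0<\beta<1$.*

(i) *If $1/\beta=1+1/q$, then $\|UTV\|_\beta\le\|U\|_2\|T\|_q\|V\|_2$.*

(ii) *$\|T+U\|_\beta^\beta\le\|T\|_\beta^\beta+\|U\|_\beta^\beta$.*

(iii) *The eigenvalues $\lambda_l$ of a square matrix $T$ satisfy $\sum|\lambda_l|^\beta\le\|T\|_\beta^\beta$.*

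**Theorem 2.3** (Hilbert's inequality [10])**.** *For $\xi,\zeta\in\mathbb R^P$,*
$$\Big|\sum_{i\ne j}\frac{\xi_i\zeta_j}{j-i}\Big|\le\pi|\xi||\zeta|.$$

**Theorem 2.4** ([11])**.** *The average of $J$ independent random variables with values in $[-L,L]$ falls below its expectation by $\delta>0$ or more with probability at most $\exp(-J\delta^2/(2L^2))$.*

**3. Supporting kernels of saddle values.** In this section we replace the saddle problem by an inequality which involves only its value.

**Definition 3.1.** *A supporting kernel of rank at most $m$ for $v:[0,1]\to\mathbb R$ is a function $k(s,t)=\langle b(s),a(t)\rangle$, with $a,b:[0,1]\to\mathbb R^m$ bounded, such that*
$$v(t)\ge v(s)+(t-s)k(s,t)\qquad\forall\,s,t\in[0,1].\tag{3.1}$$

Condition (3.1) is equivalent to
$$k(s,t)\le v[s,t]\le k(t,s)\qquad\forall\,s<t.\tag{3.2}$$
In particular $v$ is Lipschitz with constant $\sup|k|$.

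**Proposition 3.2.** (i) *The value of a regularization of dimension $n$ has a supporting kernel of rank at most $n+2$ with $|k|\le M$.*

(ii) *A function with a supporting kernel of rank at most $m$ is the value of a biaffine regularization of dimension $m$.*

Proof. (i) Fix $s$. Extend $g_i(\cdot,y_s)$ to the convex $L_i$-Lipschitz function
$$\tilde g_i(x)=\min_{x'\in X}\big(g_i(x',y_s)+L_i|x-x'|\big),\qquad x\in\mathbb R^n.$$
The point $x_s$ minimizes $f(\cdot,y_s)+\sum s^i\tilde g_i$ on $X$. By the sum rule [20, Theorem 23.8] there are $\eta_i(s)\in\partial\tilde g_i(x_s)$ such that
$$f(x,y_s)\ge f(x_s,y_s)-\sum_is^i\langle\eta_i(s),x-x_s\rangle\qquad\forall\,x\in X.$$
Set $k_i(s,t)=g_i(x_s,y_s)+\langle\eta_i(s),x_t-x_s\rangle$. Then $|k_i|\le M_i$ and $g_i(x_t,y_s)\ge k_i(s,t)$. Hence
$$v(t)\ge F_t(x_t,y_s)\ge v(s)+\sum_i(t^i-s^i)k_i(s,t).$$
Since $|t^i-s^i-is^{i-1}(t-s)|\le\binom i2(t-s)^2$, inequality (3.1) holds with
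$$k(s,t)=\sum_i\Big(is^{i-1}k_i(s,t)-\binom i2M_i(t-s)\Big).$$
This kernel is bounded by $M$ and has the required form with $a(t)=(1,t,x_t)$.

(ii) Let $X$ be a simplex containing the range of $a$. Let $Y$ be the closed convex hull of the points $(b(s),sb(s),v(s))\in\mathbb R^{2m+1}$. For $y=(\eta,\xi,u)$ put
$$f(x,y)=u-\langle\xi,x\rangle,\qquad g_1(x,y)=\langle\eta,x\rangle.$$
Then
$$\max_{y\in Y}F_t(x,y)=\sup_s\big(v(s)+(t-s)\langle b(s),x\rangle\big).$$
The choice $s=t$ shows that this is at least $v(t)$. By (3.1), equality holds at $x=a(t)$. □

**4. Triangular sign patterns in matrices of low rank.** The next theorem is the source of the exponent $\sqrt n$.

**Theorem 4.1.** *There are absolute constants $r_0\ge3$ and $C$ with the following property. Let $r\ge r_0$ be an integer and $0<\gamma\le1$. Let $K$ be a real $N\times N$ matrix of rank at most $r$ such that $|K_{ij}|\le1$ and*
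$$K_{ii}\ge\gamma,\qquad K_{ij}\ge-\gamma/r\quad(i<j),\qquad K_{ij}\le\gamma/r\quad(i>j).\tag{4.1}$$
*Then*
$$N\le(r/\gamma)^{C\sqrt r\log^{3/2}r}.$$

**Remark 4.2.** A volume comparison gives an exponent of order $r$. If the off-diagonal entries have the prescribed signs and modulus at least $\gamma$, the classical use of Hilbert's inequality gives $\log N\le C\sqrt r/\gamma$ (compare [1, 12]). We need a bound which is polynomial in $1/\gamma$ and allows the off-diagonal entries to vanish.

Proof. Put
$$q=\log r,\qquad\beta=\frac q{q+1},\qquad D=8\sqrt{rq},\qquad\epsilon=\frac\gamma r.$$
We take $r_0$ large enough for the numerical inequalities below.

For a nonempty set $S$ of indices, let $\Gamma(S)$ be the least value of $(\sum\lambda_l^q)^{1/q}$ over all representations
$$K_{ij}=\sum_{l=1}^r\lambda_ly_{il}x_{jl}\quad(i,j\in S),\qquad\lambda_l\ge0,\qquad|x_i|^2+|y_i|^2\le2.\tag{4.2}$$
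The minimum exists by compactness. On $S$ we have $|K_{ij}|\le2\Gamma(S)$ and $K_{ii}\le\Gamma(S)$. In particular $\Gamma(S)\ge\gamma$.

For probabilities $\nu,\mu$ on the indices, let $K_{\nu\mu}$ be the matrix $(\sqrt{\nu_i}K_{ij}\sqrt{\mu_j})$ restricted to their supports, and let $K_\mu=K_{\mu\mu}$. Theorem 2.2 (i) gives
$$\|K_\mu\|_\beta\le\Gamma(S)\qquad\text{if }\mu(S)=1.\tag{4.3}$$
Conversely, for every $\mu$ and $\eta>0$ there is a subset $S'$ of the support of $\mu$ with
$$\mu(S')\ge\frac\eta{1+\eta},\qquad\Gamma(S')\le(1+\eta)\|K_\mu\|_\beta.\tag{4.4}$$
Indeed, on this support write $K_{ij}=\sum_l\sigma_lu_l(i)u'_l(j)$, where $\sigma_l$ are the nonzero singular values of $K_\mu$ and $(u_l)$, $(u'_l)$ are orthonormal in $L^2(\mu)$. With $Z=\sum\sigma_l^\beta$, take
$$y_{il}=(\sigma_l^\beta/Z)^{1/2}u_l(i),\qquad x_{il}=(\sigma_l^\beta/Z)^{1/2}u'_l(i),\qquad\lambda_l=Z\sigma_l^{1-\beta}.$$
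Since $(1-\beta)q=\beta$, we have $(\sum\lambda_l^q)^{1/q}=\|K_\mu\|_\beta$. The mean of $|x_i|^2+|y_i|^2$ is $2$. Let $S'$ be the set where this quantity is at most $2(1+\eta)$. Markov's inequality and a rescaling give (4.4).

We shall prove the following assertion:
$$|S|\ge e^{3D}\ \Longrightarrow\ \exists\,S'\subset S:\quad|S'|\ge e^{-3D}|S|,\quad\Gamma(S')\le e^{-1/(4q)}\Gamma(S).\tag{4.5}$$
Write $\Gamma=\Gamma(S)$ and fix an optimal representation (4.2).

*Step 1. A rectangle with small mean.* Let $P=\lceil e^{D+1}\rceil$. Choose in $S$ consecutive blocks $S_1<\dots<S_P$, each of cardinality $\lfloor|S|/P\rfloor$. Let $m_{ab}$ be the mean of $K$ on $S_a\times S_b$. Apply Theorem 2.3, for each $l$, to the block averages of $y_{il}$ and $x_{il}$. Since $\lambda_l\le\Gamma$, we obtain
$$\sum_{a<b}\frac{m_{ab}-m_{ba}}{b-a}\le\pi\Gamma P.$$
On the other hand, $m_{ba}\le\epsilon$ for $a<b$, and
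$$\sum_{a<b}\frac1{b-a}\ge P(\log P-1)\ge PD.$$
So there are two blocks $A<B$ such that the mean of $K$ on $A\times B$ is at most $\epsilon+\pi\Gamma/D$.

On $A\times B$ set $G_{ij}=K_{ij}+\epsilon$. By (4.1) and $\epsilon\le\Gamma/r$, we have $0\le G_{ij}\le3\Gamma$, and the mean of $G$ is at most
$$m_0=4\Gamma/D.$$

*Step 2. Weights which make the rectangle small in norm.* Let $(\nu,\mu)$ minimize
$$\Psi(\nu,\mu)=\frac D{m_0}\sum_{i,j}\nu_iG_{ij}\mu_j+\sum_i\nu_i\log(|A|\nu_i)+\sum_j\mu_j\log(|B|\mu_j)$$
over the probabilities on $A$ and on $B$. The three terms are nonnegative. Comparison with the uniform probabilities gives $\Psi(\nu,\mu)\le D$. Put
$$R_i=\sum_jG_{ij}\mu_j,\qquad R'_j=\sum_i\nu_iG_{ij},\qquad\bar G=\sum_i\nu_iR_i\le m_0.$$
Minimization in $\nu$ alone shows that
$$\nu_i=|A|^{-1}\exp(H-DR_i/m_0),$$
where $H\le D$ is the sum of the first two terms of $\Psi$. The same argument applies to $\mu$. Therefore
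$$0<\nu_i\le e^D/|A|,\qquad0<\mu_j\le e^D/|B|.\tag{4.6}$$

Let $\varphi\in L^2(\nu)$ and $\psi\in L^2(\mu)$ have mean zero. The second derivative of $\Psi$ at $h=0$ along $(\nu(1+h\varphi),\mu(1+h\psi))$ is nonnegative, so
$$\frac{2D}{m_0}\sum_{i,j}\nu_i\varphi_iG_{ij}\psi_j\mu_j+\|\varphi\|^2+\|\psi\|^2\ge0.$$
Thus the doubly centered kernel $G^0_{ij}=G_{ij}-R_i-R'_j+\bar G$ has norm at most $m_0/D$ as an operator from $L^2(\mu)$ to $L^2(\nu)$. It is also the doubly centered kernel of $K$, so its rank is at most $r$.

Now $K_{ij}=G^0_{ij}+R_i+R'_j-\bar G-\epsilon$. The functions $R,R'$ take values in $[0,3\Gamma]$ and have means at most $m_0$, so their $L^2$ norms are at most $\sqrt{3\Gamma m_0}$. Hence
$$\|K_{\nu\mu}\|_1\le\frac{rm_0}D+2\sqrt{3\Gamma m_0}+m_0+\epsilon\le\frac\Gamma{16q}+\frac{C\Gamma}{\sqrt D}.$$
As the rank is at most $r$, we deduce
$$\|K_{\nu\mu}\|_\beta\le r^{1/q}\|K_{\nu\mu}\|_1=e\|K_{\nu\mu}\|_1\le\frac\Gamma{5q},$$
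and consequently
$$\|K_{\nu\mu}\|_\beta^\beta\le\frac{\Gamma^\beta}{4q}.\tag{4.7}$$

*Step 3. Splitting.* We have
$$2K_{(\nu+\mu)/2}=\begin{pmatrix}K_\nu&K_{\nu\mu}\\K_{\mu\nu}&K_\mu\end{pmatrix}.$$
Let $T$ be this matrix with its upper right block replaced by zero. Multiplying $T$ on both sides by block diagonal orthogonal matrices, we can make it triangular, with the singular values of $K_\nu$ and $K_\mu$ on the diagonal. By Theorem 2.2 (iii), (ii), together with (4.3) and (4.7),
$$\|K_\nu\|_\beta^\beta+\|K_\mu\|_\beta^\beta\le\|T\|_\beta^\beta\le\Big(2^\beta+\frac1{4q}\Big)\Gamma^\beta.$$
Since $2^{\beta-1}=2^{-1/(q+1)}\le1-3/(5q)$, one of the two numbers $\|K_\nu\|_\beta$, $\|K_\mu\|_\beta$ is at most $(1-2/(5q))\Gamma$.

Apply (4.4) to the corresponding probability, with $\eta=1/(10q)$. We get a set $S'$ with $\Gamma(S')\le e^{-1/(4q)}\Gamma$. By (4.6),
$$|S'|\ge\frac{e^{-D}}{10q+1}\cdot\frac{|S|}{2P}\ge e^{-3D}|S|.$$
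This proves (4.5).

*Step 4. Iteration.* For the uniform probability on all indices, $\|K_\mu\|_\beta\le r^{1/\beta}=er$. By (4.4) with $\eta=1$, there is a set $S$ with $|S|\ge N/2$ and $\Gamma(S)\le2er$. Apply (4.5) as long as possible. Since $\Gamma$ stays at least $\gamma$, the number $J$ of applications is at most $4q\log(2er/\gamma)$. The last set has fewer than $e^{3D}$ elements. Hence $N\le2e^{3D(J+1)}$, which gives the result. □

**5. Variation of the marginal value and asymptotic developments.**

**Theorem 5.1.** *Let $v$ be the value of a regularization of dimension $n$. Then $v$ has one-sided derivatives everywhere. Let $w$ be its right derivative on $[0,1)$ and its left derivative at $1$. There is an absolute constant $C$ such that*
$$\operatorname{Var}_p(w)\le C\sqrt n\,M\qquad\text{for}\quad p\ge C\sqrt n\log^{3/2}(n+1).$$
*In particular $v\in\mathcal V_p$ for these $p$.*

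The proof uses the following count of oscillations.

**Lemma 5.2.** *Let $v$ have a supporting kernel of rank at most $m$ with $|k|\le1/4$. Put $r=\max(r_0,2m+1)$ and let $0<\gamma\le1$. Let $I_1<\dots<I_N$ be disjoint compact intervals in $(0,1)$. Suppose that the endpoints $s_i,t_i$ of $I_i$, taken in a suitable order, are points of differentiability with $v'(s_i)-v'(t_i)\ge\gamma$. Then*
$$N\le(r/\gamma)^\rho,\qquad\rho=C\sqrt r\log^{3/2}r.$$

Proof. Let $Q=\lceil12r/\gamma\rceil$. Say that two intervals are close if their distance is at most $Q$ times the larger of their lengths. Select a shortest interval, discard it together with all intervals close to it, and repeat. Either at least $\sqrt N$ intervals are selected, or at least $\sqrt N$ are discarded in one step. We renumber from left to right whenever we pass to a subfamily.

*First case.* Keep the selected intervals. No two of them are close. The partial derivatives of $v[x,y]$ are bounded almost everywhere by $1/(2|y-x|)$. Therefore, with $\theta=0$,
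$$|v[s_i,s_j]-v[t_i,t_j]-\theta|\le2/Q\qquad(i\ne j).\tag{5.1}$$

*Second case.* At least $(\sqrt N-1)/2$ of the intervals discarded in that step lie on one side of the selected interval. We may assume that they lie on its right, replacing if necessary $v(t)$ by $v(1-t)$ and $k(s,t)$ by $-k(1-s,1-t)$, and exchanging the names of the endpoints.

Let $u$ be the right endpoint of the selected interval and $d_j$ the distance from $u$ to $I_j$. Then $|I_j|\ge d_j/Q$, so $d_{j+1}\ge(1+1/Q)d_j$. Keep every $Q^2$-th interval. Since $(1+1/Q)^{Q^2-1}\ge Q$, we now have $x-u\le(y-u)/Q$ whenever $x\in I_i$, $y\in I_j$, $i<j$. It follows that
$$|v[x,y]-v[u,y]|\le\frac1{2Q}.$$
Divide $[-1/4,1/4]$ into $Q$ equal parts and classify the intervals by the parts containing $v[u,s_j]$ and $v[u,t_j]$. A largest class contains at least $(\sqrt N-1)/(2Q^4)$ intervals. For this class there are $\xi,\xi'\in[-1/4,1/4]$ such that
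$$|v[x,s_j]-\xi|\le1/Q,\qquad|v[x,t_j]-\xi'|\le1/Q\qquad(x\in I_i,\ i<j).\tag{5.2}$$
Thus (5.1) holds with $\theta=\xi-\xi'$.

*Construction of a matrix.* Suppose first that $\theta\le\gamma/2$. For small $\zeta>0$ put
$$K_{ij}=k(s_j+\zeta,s_i)-k(t_i,t_j+\zeta)-\theta.$$
By (3.2), for $i\le j$,
$$K_{ij}\ge v[s_i,s_j+\zeta]-v[t_i,t_j+\zeta]-\theta,$$
and the reverse inequality holds for $i>j$. For $\zeta$ small enough, we get $K_{ii}\ge\gamma/4$. By (5.1) we also get $K_{ij}\ge-3/Q$ above the diagonal and $K_{ij}\le3/Q$ below it.

If $\theta>\gamma/2$, we are in the second case. We then put
$$K_{ij}=\xi-k(s_{2i-1},t_{2j}).$$
By (3.2) and (5.2), $K_{ij}\ge\theta-1/Q\ge\gamma/4$ for $i\le j$, and $K_{ij}\le1/Q$ for $i>j$.

In both situations $|K_{ij}|\le1$ and the rank is at most $r$. Since $3/Q\le\gamma/(4r)$, condition (4.1) holds with $\gamma/4$ in place of $\gamma$. The order $N'$ of the matrix, possibly zero, satisfies
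$$\sqrt N\le1+4Q^4(N'+1).$$
Theorem 4.1 now gives the assertion. □

Proof of Theorem 5.1. If $M=0$, then $v$ is constant. Otherwise we rescale so that $M=1/4$. By Proposition 3.2 (i), Lemma 5.2 applies with $m=n+2$. We may assume $\rho\ge1$.

Let $E\subset(0,1)$ be the set where the Lipschitz function $v$ is differentiable. Consider a finite increasing sequence in $E$. The increments of $v'$ along it have modulus at most $1/2$. Apply the lemma separately to the increments of even and of odd index. For $j\ge1$, at most $2(2^{j+1}r)^\rho$ increments have modulus in $(2^{-j-1},2^{-j}]$. With $p=2\rho$, the sum of the $p$-th powers of all the moduli is therefore at most
$$2(2r)^\rho\sum_{j\ge1}2^{-j\rho}\le2(2r)^\rho.$$
So the $p$-variation of $v'$ on $E$ is at most $2\sqrt r$.

It follows that $v'$ has one-sided limits along $E$ at every point. Since $v$ is a primitive of $v'$, these limits are its one-sided derivatives. Approximating a partition of $[0,1]$ by points of $E$ gives $\operatorname{Var}_p(w)\le2\sqrt r$. Finally, $r\le Cn$. □

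**Corollary 5.3.** *Let $v$ be the value of a regularization of dimension $n$, and let $p$ be as in Theorem 5.1. Then for almost every $t$,*
$$v(t+h)=v(t)+hv'(t)+O\big(|h|^{1+1/p}\big).\tag{5.3}$$

Proof. By (2.1), the development (5.3) holds for any $v\in\mathcal V_p$ at each point where the monotone function $\tau$ has a finite derivative. □

**6. Saddle problems with a prescribed value.** We turn to the converse of Theorem 5.1.

**Theorem 6.1.** *Let $p\ge2$. Every $v\in\mathcal V_p$ is the value of a biaffine regularization of dimension at most $Cp^3\log^3p$.*

In view of (2.1), we need an antisymmetric kernel of finite rank which dominates $(t-s)^{1/p}$ for $t>s$.

**Lemma 6.2.** *Let $0<\alpha\le1/2$. There are an integer $J\le C\alpha^{-3}\log^3(1/\alpha)$ and continuous functions $z_1,\dots,z_J:\mathbb R\to\mathbb C$, $\phi:\mathbb R\to\mathbb R$ such that*
$$\kappa(s,t)=\phi(t)-\phi(s)+\sum_{l=1}^J\operatorname{Im}\big(\overline{z_l(s)}\,z_l(t)\big)$$
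*satisfies $\kappa(s,t)\ge(t-s)^\alpha$ for all $s<t$.*

Proof. Put
$$\Lambda=\frac{40}\alpha\log\frac1\alpha,\qquad R=e^\Lambda,\qquad\theta=R^{-\alpha/2}=\alpha^{20}.$$
Then $\theta\le1/(100\Lambda)$. Splitting the following sum according to whether $R^jh\le1$ gives two geometric series, so
$$\sum_{j\in\mathbb Z}R^{-j\alpha}\min(2,R^jh)\le6h^\alpha\qquad(h>0).\tag{6.1}$$
Define
$$W(h)=h^{-\alpha}\sum_{j\in\mathbb Z}R^{-j\alpha}\sin(R^jh).$$
Then $W(Rh)=W(h)$. By (6.1), $|W|\le6$ and $h^\alpha W(h)$ is $\alpha$-Hölder with constant $6$. Consequently
$$|W(h)-W(h')|\le12|h-h'|^\alpha\qquad(h,h'\ge1).\tag{6.2}$$

*Step 1. One complex coordinate carries infinitely many frequencies.* Let $e_j(t)=\exp(\mathrm iR^jt)$ and
$$z(t)=\sum_{j\ge0}\theta^je_j(t),\qquad\chi(t)=\sum_{0\le j<l}\theta^{j+l}\operatorname{Im}\big(\overline{e_j(t)}e_l(t)\big).$$
Both series converge uniformly. For $h=t-s>0$, expansion gives
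$$\begin{aligned}\operatorname{Im}\big(\overline{z(s)}z(t)\big)-\chi(t)+\chi(s)={}&\sum_{j\ge0}R^{-j\alpha}\sin(R^jh)\\&+\sum_{0\le j<l}\theta^{j+l}\operatorname{Im}\Big(\big(\overline{e_j(s)}-\overline{e_j(t)}\big)\big(e_l(s)+e_l(t)\big)\Big).\end{aligned}$$
By (6.1), the modulus of the last sum is at most
$$4\theta\sum_{j\ge0}\theta^{2j}\min(2,R^jh)\le24\theta h^\alpha.$$
Moreover $\sum_{j<0}R^{-j\alpha}\sin(R^jh)\le h$. Hence the kernel
$$\kappa_0(s,t)=\operatorname{Im}\big(\overline{z(s)}z(t)\big)-\chi(t)+\chi(s)+t-s$$
satisfies
$$\kappa_0(s,s+h)\ge h^\alpha\big(W(h)-24\theta\big).\tag{6.3}$$

*Step 2. Finitely many dilates of $W$ have a positive average.* Termwise integration gives, with Euler's Gamma function,
$$\int_1^RW(h)\frac{dh}h=\int_0^\infty\frac{\sin h}{h^{1+\alpha}}\,dh=\frac{\Gamma(1-\alpha)}\alpha\sin\frac{\pi\alpha}2\ge1.$$
Let $J=\lceil4000\Lambda^3\rceil$. Choose $\omega_1,\dots,\omega_J$ independently in $[1,R]$ with density $1/(\Lambda\omega)$. Since $W(Rh)=W(h)$, the expectation of $W(\omega_lh)$ is at least $1/\Lambda$ for every $h>0$. By Theorem 2.4,
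$$\mathbb P\Big(\frac1J\sum_lW(\omega_lh)<\frac3{4\Lambda}\Big)\le\exp\Big(-\frac J{1152\Lambda^2}\Big)<R^{-3}.$$
The grid of step $R^{-2}$ in $[1,R]$ starting at $1$ has at most $R^3$ points. So we can fix the $\omega_l$ in such a way that the average is at least $3/(4\Lambda)$ on the whole grid.

By (6.2), moving from a point of $[1,R]$ to the nearest grid point changes the average by at most $12R^{-\alpha}\le1/(4\Lambda)$. Using $W(Rh)=W(h)$ again, we obtain
$$\frac1J\sum_lW(\omega_lh)\ge\frac1{2\Lambda}\qquad\forall\,h>0.\tag{6.4}$$

*Step 3.* Set
$$\kappa(s,t)=\frac{4\Lambda}J\sum_l\omega_l^{-\alpha}\kappa_0(\omega_ls,\omega_lt).$$
This kernel has the required form. By (6.3) and (6.4),
$$\kappa(s,s+h)\ge(2-96\Lambda\theta)h^\alpha\ge h^\alpha.\qquad\square$$

Proof of Theorem 6.1. Take $w,\tau$ as in (2.1), and take $\kappa$ from Lemma 6.2 with $\alpha=1/p$. Put
$$k(s,t)=w(s)-\kappa(\tau(s),\tau(t)).$$
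This is a sum of $2J+2$ products of a bounded function of $s$ and a bounded function of $t$. The kernel $\kappa$ is antisymmetric, so for $s<t$,
$$k(s,t)\le w(s)-(\tau(t)-\tau(s))^{1/p}\le v[s,t]\le w(t)+(\tau(t)-\tau(s))^{1/p}\le k(t,s).$$
Thus $k$ is a supporting kernel, and Proposition 3.2 (ii) applies. □

**7. Characterization of saddle values.** Theorems 5.1 and 6.1 give our main result.

**Theorem 7.1.** *For $v:[0,1]\to\mathbb R$, each of the following properties implies the other two:*

(i) *$v$ is the value of a regularization of some finite dimension, in the sense of Definition 2.1;*

(ii) *$v$ is the value of a biaffine regularization of some finite dimension;*

(iii) *$v$ is a primitive of a function of finite $p$-variation, for some $p<\infty$.*

Proof. (ii) ⟹ (i) is clear, and (i) ⟹ (iii) is Theorem 5.1. Since the classes $\mathcal V_p$ increase with $p$, (iii) ⟹ (ii) follows from Theorem 6.1. □

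**Corollary 7.2.** *Let $0<\alpha\le1/2$. There is a biaffine regularization of dimension at most $C\alpha^{-3}\log^3(1/\alpha)$ whose value is of class $C^1$ and satisfies*
$$\limsup_{h\to0}\frac{|v(t+h)-v(t)-hv'(t)|}{|h|^{1+\alpha}}>0\qquad\forall\,t\in(0,1).\tag{7.1}$$
*In particular $v$ has a second order development at no point of $(0,1)$.*

Proof. Take the Weierstrass function
$$v(t)=\sum_{j\ge0}2^{-j(1+\alpha)}\cos(2^jt).$$
Its derivative is $\alpha$-Hölder on $\mathbb R$. So $v\in\mathcal V_{1/\alpha}$, and Theorem 6.1 applies.

Property (7.1) is classical (compare [9]), and we recall a proof. Choose a Schwartz function $\psi$ such that $\xi\mapsto\int e^{\mathrm i\xi u}\psi(u)\,du$ is supported in $(1/2,2)$ and equals $1$ at $\xi=1$. Then $\psi$ annihilates affine functions, and
$$2^{j(1+\alpha)}\Big|\int\big(v(t+2^{-j}u)-v(t)-2^{-j}uv'(t)\big)\psi(u)\,du\Big|=\frac12.$$
If (7.1) failed at $t$, the left side would tend to zero by dominated convergence. □

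**Corollary 7.3.** *Let $p(n)$ be the infimum of the numbers $p\ge1$ such that the value of every regularization of dimension $n$ belongs to $\mathcal V_p$. Then, for $n\ge2$,*
$$c\,\frac{n^{1/3}}{\log n}\le p(n)\le C\sqrt n\log^{3/2}n.$$

Proof. The upper bound is Theorem 5.1. For large $n$, Corollary 7.2 applies in dimension $n$ with $1/\alpha=cn^{1/3}/\log n$. Its function belongs to no $\mathcal V_p$ with $p<1/\alpha$, because (5.3) would contradict (7.1). The remaining $n$ are covered by decreasing $c$. □

**Remarks 7.4.** a) We leave open the gap between the exponents $1/3$ and $1/2$. It parallels the gap between the bounds $\log^2N$ and $\log^3N$ obtained in [1] for the approximate rank of the triangular $N\times N$ matrix of ones.

b) Finite dimension is essential in Theorem 7.1. Let $v$ be any $C^1$ function and put $v[s,s]=v'(s)$. The continuous payoff
$$F_t(u,s)=v(s)+(t-s)v[s,u],\qquad(u,s)\in[0,1]^2,\tag{7.2}$$
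is affine in $t$ and equals $v(t)$ when $u=t$ or $s=t$. So $(t,t)$ is a saddle point. The extension of (7.2) to pairs of probability measures is biaffine on weak* compact convex sets and has value $v$.

c) Convexity is essential for the sublinear exponent in Theorem 5.1. If $0<\alpha\le1/2$ and $n>1/\alpha$, there is a curve $u\mapsto x_u\in\mathbb R^n$, $0\le u\le1$, with $|x_u-x_{u'}|$ comparable to $|u-u'|^\alpha$ [3]. Identify $u$ with $x_u$ in (7.2), and take for $v$ the function of Corollary 7.2. The data are then Lipschitz on a compact subset of $\mathbb R^n$ in the first variable, and a saddle point exists for every $t$. Nevertheless $v\notin\mathcal V_p$ for $p<1/\alpha$.

**8. Application to mathematical programming.** Let $U$ be a compact convex subset of a Hausdorff topological vector space, and let $f_i,g_i:U\to\mathbb R$, $0\le i\le m$, be continuous convex functions, with $m\ge1$. Consider
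$$\varphi(t)=\min\{f_0(u)+tg_0(u)\ :\ u\in U,\ f_i(u)+tg_i(u)\le0,\ 1\le i\le m\}.\tag{8.1}$$
We assume Slater's condition: for each $t\in[0,1]$, some point of $U$ satisfies the $m$ constraints strictly. No Lipschitz condition is imposed, and $U$ may be infinite dimensional.

**Theorem 8.1.** *Under these assumptions, $\varphi\in\mathcal V_p$ for $p\ge C\sqrt m\log^{3/2}(m+1)$.*

*Conversely, if $p\ge2$, every $v\in\mathcal V_p$ is the optimal value of such a program, of the form*
$$v(t)=\min\{\Phi(x,z)\ :\ (x,z)\in U,\ tx_i\le z_i,\ 1\le i\le m\},$$
*where $m\le Cp^3\log^3p$, $U$ is a cube in $\mathbb R^{2m}$, and $\Phi$ is convex and Lipschitz.*

Proof. By compactness of $[0,1]$, there is $\delta>0$ such that for every $t$ some point makes all the constraint functions at most $-\delta$. Lagrange multipliers therefore exist and lie in $[0,L]^m$, where
$$L=2\max_U(|f_0|+|g_0|)/\delta.$$
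Hence
$$-\varphi(t)=\min_{\lambda\in[0,L]^m}\max_{u\in U}\Big(-f_0(u)-\sum_i\lambda_if_i(u)-t\Big(g_0(u)+\sum_i\lambda_ig_i(u)\Big)\Big).$$
Both coefficients of this polynomial in $t$ are concave in $u$, and affine and uniformly Lipschitz in $\lambda$. So we have a regularization of dimension $m$, and Theorem 5.1 gives the first assertion.

For the converse, take the supporting kernel $\langle b(s),a(t)\rangle$ built in the proof of Theorem 6.1. Replacing $b$ by $(b^+,b^-)$ and $a$ by $(a,-a)$, we may assume that $b(s)\in\mathbb R^m_+$, with $m\le Cp^3\log^3p$. Choose $A\ge\max(1,\sup|a|)$ and set
$$U=[-A,A]^{2m},\qquad\Phi(x,z)=\sup_{0\le s\le1}\big(v(s)+\langle b(s),z-sx\rangle\big).$$
The function $\Phi$ is convex and Lipschitz. Slater's condition holds at $x=0$, $z=(1,\dots,1)$.

If $z\ge tx$, the choice $s=t$ gives $\Phi(x,z)\ge v(t)$. By (3.1), equality holds at the feasible point $(a(t),ta(t))$. □
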